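# Large-Population Consistency and Optimality of Value-Based Sequential Trials with Multiple Correlated Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A value-based trial weighs the cost of each enrolled patient against the benefit to the $P$ patients who later receive the selected arm. Chick, Gans and Yapar (2021) proved that their cPDE allocation policy finds the best arm if sampling never ends. We analyze trials that do end, as $P$ grows. We assume a fixed number of normal arms with known variances, a positive definite normal prior, positive sampling costs, no implementation costs and no discounting. We prove that cPDE allocation is consistent uniformly in $P$, and we obtain exact almost sure rates at cPDE's own stopping time. Its expected opportunity cost there is at least $P^{1/2-o(1)}$, and this exponent is exact for independent arms. The least expected total cost of any design is $AP^{1/3}+O(\log^2P)$. We identify $A$ and give an index policy that is within $O(\log^2P)$ of the optimum. When the arms share a sampling cost and variance, running cPDE until it stops and then completing the trial with this policy costs $1+o(1)$ times the optimum.

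**Keywords:** clinical trials • value of information • ranking and selection • optimal stopping • asymptotic optimality

## 1. Introduction

The funder of a clinical trial pays for information on behalf of a population that is usually far larger than the trial. Value-based designs make this exchange explicit by minimizing sampling cost plus the population's loss from adopting an inferior treatment. Chick et al. (2026) argue that this objective defines a class of selection procedures distinct from the fixed-budget and fixed-precision classes.

With several correlated arms, the optimal design solves a high-dimensional dynamic program. Chick et al. (2021), hereafter CGY, propose the cPDE heuristic, which values each arm by an optimal stopping problem in which only that arm is sampled. Their Theorem 1 builds on Frazier et al. (2009) and Xie et al. (2016) and shows that cPDE allocation is consistent as a fixed sample size tends to infinity. It gives no rate, no comparison with the optimal design, and no guarantee at the time when cPDE actually stops. We supply all three.

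Work on convergence rates mostly treats the sample size as given. Ryzhov (2016) and Li and Gao (2022) analyze the knowledge gradient with independent beliefs. Komiyama et al. (2021) show that the optimal fixed-budget Bayesian regret is governed by near ties between the two best arms; see also Kato (2025). Among papers that charge for samples, Qin and Russo (2024) characterize large-population efficiency at a fixed vector of means, and Harding and Kandasamy (2025) bound frequentist risks. Neither determines the Bayes value of CGY's problem.

For a single unknown difference, Chernoff (1961, 1965) analyzed the stopping problem with linear loss. The two-thirds power law for its risk goes back to that work and to Bickel and Yahav (1972). Chick and Frazier (2012) and Chick et al. (2017) use this problem for selection and for two-arm trials. Fudenberg et al. (2018), Liang et al. (2022) and Adusumilli (2022) study optimal sampling proportions in related diffusion models.

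We borrow Chernoff's test, the least favorable direction behind Neyman allocation, CGY's idea of bounding the index from both sides, and screening followed by a close comparison (Paulson 1964, Komiyama et al. 2021). To our knowledge, the results on cPDE and the multiarm value expansion with a logarithmic remainder are new.

### 1.1. Overview

Section 2 recalls the model. Section 3 strengthens CGY's consistency theorem. Section 4 determines the optimal total cost, constructs a nearly optimal policy, and shows that cPDE misses the optimum by a polynomial factor. Section 5 shows that, with common costs and variances, early stopping accounts for the whole first-order shortfall. Section 6 discusses limitations. Appendix A collects posterior estimates, and Appendix B proves the theorems.

## 2. Model for Sequential Trials with a Large Adopting Population

### 2.1. Outcomes, Prior and Objective

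There are $M\ge2$ arms with means $\boldsymbol\theta\sim\mathcal N(\boldsymbol\mu^0,\boldsymbol\Sigma^0)$. The $m$th observation from arm $i$ costs $c_i$ and equals $\theta_i+\sqrt{\lambda_i}\,\varepsilon_{im}$. The $\varepsilon_{im}$ are standard normal and independent of each other and of $\boldsymbol\theta$. We use the same variables for every $P$.

**Assumption 1.** *(i) The prior and the variances $\lambda_i>0$ are known, and $\boldsymbol\Sigma^0$ is positive definite. (ii) Every $c_i$ is positive, rewards are undiscounted, and implementation costs are zero. (iii) Every arm is always available. (iv) Only $P$ varies.*

After $t$ observations, the history is $\mathcal F_t$, arm $i$ has been sampled $N_i^t$ times, and the posterior is $\mathcal N(\boldsymbol\mu^t,\boldsymbol\Sigma^t)$. We omit $t$ when it is clear. Write
$$n_i=1+N_i,\qquad v_{ij}=\operatorname{Var}(\theta_i-\theta_j\mid\mathcal F_t),\qquad s_{ij}=1/v_{ij}.$$

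A policy $\pi$ allocates observations, stops at a time $T$ and selects an arm $\mathcal D$. Its opportunity cost and expected total cost are
$$\mathrm{OC}=P\big(\max_i\theta_i-\theta_{\mathcal D}\big),\qquad \mathrm{TC}^\pi=\mathbb E_\pi\Big[\sum_ic_iN_i^T+\mathrm{OC}\Big].$$
Let $\mathrm{TC}^*=\inf_\pi\mathrm{TC}^\pi$. CGY's optimal value is $V^*=P\,\mathbb E\max_i\theta_i-\mathrm{TC}^*$.

### 2.2. The cPDE Allocation Policy and Stopping Time

Let the *leader* $b$ maximize $\mu_i$, and put $d_j=\mu_b-\mu_j$. Taking $\tau$ more observations from arm $i$ changes $\mu_j-\mu_b$ by $X_{ij}(\tau)$. This is a centered Gaussian walk with variance
$$a_{ij}(\tau)=\frac{w_{ij}^2}{\Sigma_{ii}+\lambda_i/\tau},\qquad w_{ij}=|\Sigma_{ib}-\Sigma_{ij}|.$$
The cPDE index is the following supremum over stopping times:
$$\nu_i=\frac1{c_i}\sup_{\tau\ge1}\mathbb E\Big[P\max_{j\ne b}\big(X_{ij}(\tau)-d_j\big)^+-c_i\tau\ \Big|\ \mathcal F_t\Big].\tag{1}$$
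The allocation policy samples an arm with the largest index, with any tie-breaking rule. The cPDE stopping time $T_c$ is the first time at which every $\nu_i\le0$. The leader is then selected.

The payoff in (1) is that of CGY's Equation (14). Their Equations (19)–(20) use a form in which some walks are reflected. Our proofs cover both forms. They use only that the payoff lies between the largest and the sum of the terms $(X_{ij}-d_j)^+$, with either sign attached to each $X_{ij}$.

## 3. Asymptotic Properties of cPDE with Its Own Stopping Time

Let $g_i=|\theta_i-\max_{j\ne i}\theta_j|$. Let $\rho$ be the supremum of the posterior correlation between two distinct arms, over all pairs and all vectors of sample sizes. Lemma 1 gives $0\le\rho<1$, and $\rho=0$ for independent arms. Throughout, $C$ denotes a positive constant that may change between uses and depends only on $M$, the prior, the costs and the variances.

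**Theorem 1.** *Suppose Assumption 1 holds and cPDE allocation is used.*

*(i) If sampling never stops, then almost surely and uniformly over $P>0$, as $t\to\infty$,*
$$\min_iN_i^t\to\infty,\qquad\boldsymbol\Sigma^t\to0,\qquad\boldsymbol\mu^t\to\boldsymbol\theta,\qquad(\nu_i+1)/P\to0,$$
*and the leader is eventually the best arm. The means also converge in $L^2$.*

*(ii) As $P\to\infty$, $\boldsymbol\mu^{T_c}\to\boldsymbol\theta$ almost surely and in $L^2$. Almost surely, the selected arm is eventually the best, and*
$$\frac{N_i^{T_c}}{\log P}\to\frac{2\lambda_i}{g_i^2},\qquad\Sigma_{ii}^{T_c}\log P\to\frac{g_i^2}2,\qquad\mathbb E[\mathrm{OC}\mid\mathcal F_{T_c}]=P^{1/2+o(1)}.$$

*(iii) If the trial stops at $T_c$, then for large $P$,*
$$P^{1/2-o(1)}\le\mathbb E[\mathrm{OC}]\le CP^{(1+\rho)/2}\log^2P.$$

For a single $P$, part (i) gives the four conclusions of CGY's Theorem 1. Appendix B.1 also recovers their version with restricted sets of eligible arms.

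The exponent $1/2$ has a simple source. At $T_c$, the two best arms have asymptotically equal posterior variances. Each one-arm index therefore accounts for half the variance of their difference. A reversal that the index treats as having probability about $1/P$ has posterior probability about $1/\sqrt P$.

## 4. The Optimal Total Cost and a Two-Arm Look Ahead

### 4.1. Chernoff's Problem

Let $S_u=\delta u+B_u$, where $B$ is a standard Brownian motion. A *test* consists of a stopping time $\tau$ and a guess of the sign of $\delta$, both possibly randomized. With cost $\kappa$ per unit time, its risk is
$$r(\delta)=\kappa\,\mathbb E_\delta\tau+P|\delta|\,\mathbb P_\delta(\text{wrong guess}).$$
Let $K$ be the infimum of $\int_{\mathbb R}r(\delta)\,d\delta$ over tests when $P=\kappa=1$. It is a universal constant in $(0,\infty)$. Rescaling $\delta$ by $(\kappa/P)^{1/3}$ and time by $(P/\kappa)^{2/3}$ shows that the infimum in general is $K\kappa^{2/3}P^{1/3}$.

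For standard normal $Z$, put $\psi(z)=\mathbb E(Z-z)^+$ and $\Psi(d,a)=\mathbb E(\sqrt aZ-d)^+$. Under the prior $\delta\sim\mathcal N(x,1/s)$, stopping at once has Bayes risk $G(x,s)=P\Psi(|x|,1/s)$. Let $W_\kappa(x,s)$ be the least Bayes risk of any test. The value of continuing is
$$H_\kappa(x,s)=G(x,s)-W_\kappa(x,s)=\sup_\tau\mathbb E\Big[P\big(B_{1/s-1/(s+\tau)}-|x|\big)^+-\kappa\tau\Big].\tag{2}$$
This is a free-boundary problem of the kind solved by Chick and Frazier (2012). By scaling, one solution serves all pairs of arms.

### 4.2. The pPDE Policy

Define
$$\omega_i=\sqrt{c_i\lambda_i},\qquad\kappa_{ij}=(\omega_i+\omega_j)^2,\qquad\xi_i=c_iN_i/\omega_i.$$
Sampling so that $\xi_i=\xi_j$ buys precision about $\theta_i-\theta_j$ at the price $\kappa_{ij}$. The *pairwise PDE policy*, pPDE, has two stages. Initially all arms are active.

1. **Screening.** While at least three arms are active, let $b$ and $k$ be the first and last active arms in order of posterior mean. If $P\Psi(\mu_b-\mu_k,v_{bk})\le c_k$, drop $k$. Otherwise, sample an active arm with the fewest observations in this stage.
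2. **Comparison.** Let $I,J$ be the survivors. While $H_{\kappa_{IJ}}(\mu_I-\mu_J,s_{IJ})>0$, sample the survivor with the smaller $\xi$. Then select an arm with the largest posterior mean.

### 4.3. Asymptotic Optimality

Let $f_{ij}$ be the prior density of $\theta_i-\theta_j$ at zero, multiplied by $\mathbb P(\theta_i=\max_k\theta_k\mid\theta_i-\theta_j=0)$. Put
$$A=K\sum_{i<j}f_{ij}\Big(\sqrt{c_i\lambda_i}+\sqrt{c_j\lambda_j}\Big)^{4/3}.$$

**Theorem 2.** *Under Assumption 1, for large $P$,*
$$AP^{1/3}-C\log^2P\ \le\ \mathrm{TC}^*\ \le\ \mathrm{TC}^{\mathrm{pPDE}}\ \le\ AP^{1/3}+C\log^2P.$$

Solving the full dynamic program can therefore save at most the cost of $O(\log^2P)$ patients. Combining Theorems 1(iii) and 2 gives the following.

**Corollary 1.** *Under Assumption 1, cPDE allocation with the cPDE stopping time has expected total cost at least $P^{1/6-o(1)}\,\mathrm{TC}^*$.*

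## 5. Does cPDE Waste the Observations That It Takes?

Corollary 1 does not say whether allocation or stopping is at fault. To separate them, let cPDE+ follow cPDE unchanged until $T_c$ and then run pPDE from the resulting posterior.

**Theorem 3.** *Suppose Assumption 1 holds, with $c_i=c$ and $\lambda_i=\lambda$ for all $i$. Then, as $P\to\infty$,*
$$\mathrm{TC}^{\mathrm{cPDE+}}/\,\mathrm{TC}^*\to1,\qquad\text{and}\qquad P^{1/3}/C\le\mathbb E\,T_c\le CP^{1/3}.$$

The prior may have any positive definite covariance. The second conclusion says that cPDE spends a nonvanishing fraction of the optimal total cost. The first says that this spending is, to first order, part of an optimal design.

## 6. Discussion and Conclusions

CGY observed in simulations that a longer trial of fixed length can outperform stopping rules based on a one-arm look ahead. Our results show that cPDE's shortfall grows polynomially with the population, and that a look ahead over two arms reduces it to $O(\log^2P)$.

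The results are asymptotic, the constants depend on the prior and on $M$, and we report no simulations. We analyze exact indices rather than numerical approximations. We do not settle the exponent in Theorem 1(iii) when $\rho>0$, the sharpness of the remainder in Theorem 2, or Theorem 3 for unequal costs or variances. Discounting, delayed outcomes and singular priors are not covered.

## Appendix A. Notation and Posterior Estimates

Write $L=\log P$. Except in Theorem 1(i), $P$ is large. The notation $x\asymp y$ means $y/C\le x\le Cy$. The function $\Psi(d,a)=\sqrt a\,\psi(d/\sqrt a)$ increases in $a$ and decreases in $d$. For $z\ge0$, we use the standard bounds
$$\frac{e^{-z^2/2}}{C(1+z^2)}\le\psi(z)\le e^{-z^2/2},\qquad\Phi(-z)\le C(1+z)\psi(z).$$

**Lemma 1.** *The following hold under every allocation policy, for $i\ne j$.*

*(i) $\Sigma_{ii}\asymp1/n_i$, $\ v_{ij}\asymp1/\min(n_i,n_j)$, $\ |\Sigma_{ij}|\le C/(n_in_j)$, and $|N_i\Sigma_{ii}/\lambda_i-1|\le C/n_i$. Also $0\le\rho<1$.*

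*(ii) There is an almost surely finite $\Gamma$, the same for all $P$ and all policies, with $|\mu_i-\theta_i|\le\Gamma n_i^{-1/3}$ at all times. There is an event $\Omega_P$ of probability at least $1-P^{-4}$ on which $|\mu_i-\theta_i|\le C\sqrt{L/n_i}$ for all $t\le P^3$.*

*(iii) One observation raises $s_{ij}$ by at most $C$, and*
$$|\kappa_{ij}s_{ij}-c_iN_i-c_jN_j|\le C(1+|\xi_i-\xi_j|).$$

*Proof.* (i) Put $Q=(\boldsymbol\Sigma^0)^{-1}$ and $D=\operatorname{diag}(N_i/\lambda_i)$. Then $\boldsymbol\Sigma=(Q+D)^{-1}$ lies between two positive multiples of $\operatorname{diag}(1/n_i)$ in the semidefinite order. This gives the first two claims and $\rho<1$.

The identity $D\boldsymbol\Sigma=\mathbf I-Q\boldsymbol\Sigma$ and the boundedness of $\boldsymbol\Sigma$ give $|\Sigma_{ik}|\le C/n_i$ for all $i,k$. By symmetry, column $j$ of $Q\boldsymbol\Sigma$ is $O(1/n_j)$. Using the identity again gives the other two claims. Correlations tend to zero as all counts grow, so $\rho\ge0$.

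(ii) Let $Z_k=\lambda_k^{-1/2}\sum_{m\le N_k}\varepsilon_{km}$. Since $\boldsymbol\mu-\boldsymbol\theta=\boldsymbol\Sigma\{Q(\boldsymbol\mu^0-\boldsymbol\theta)+\mathbf Z\}$,
$$|\mu_i-\theta_i|\le\frac C{n_i}\Big(\|\boldsymbol\mu^0-\boldsymbol\theta\|+|Z_i|+\sum_{k\ne i}\frac{|Z_k|}{n_k}\Big).\tag{3}$$
The law of the iterated logarithm gives $\Gamma$. Let $\Omega_P$ be the event that $\|\boldsymbol\mu^0-\boldsymbol\theta\|\le C\sqrt L$ and $|Z_k|\le C\sqrt{LN_k}$ for all $k$ and all counts up to $P^3$. A union bound gives its probability.

(iii) We have $s_{ij}=\min\{x^\top(Q+D)x:x_i-x_j=1\}$. Without $Q$, the minimum is $\hat s=(\omega_i/\xi_i+\omega_j/\xi_j)^{-1}$, read as zero if a count is zero. It is attained at a vector of norm at most one, so $\hat s\le s_{ij}\le\hat s+\|Q\|$. One observation raises $\hat s$ by at most $1/\min_k\lambda_k$. Finally, both $\kappa_{ij}\hat s$ and $c_iN_i+c_jN_j$ lie between $(\omega_i+\omega_j)\xi_i$ and $(\omega_i+\omega_j)\xi_j$. ∎

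In particular,
$$w_{ij}\le\frac C{n_i}\ \text{ always},\qquad w_{ij}\le\frac C{n_i\min(n_b,n_j)}\ \text{ if }i\notin\{b,j\}.\tag{4}$$

**Lemma 2.** *Let $j\ne b$.*

*(i) For every integer $\tau\ge1$,*
$$P\Psi(d_j,a_{ij}(\tau))-c_i\tau\ \le\ c_i\nu_i\ \le\ P\sum_{l\ne b}\Psi(d_l,a_{il}(\infty))-c_i\ \le\ \frac{CP}{\sqrt{n_i}}-c_i.$$

*(ii) Some $k\in\{b,j\}$ has $w_{kj}\ge v_{bj}/2$ and $c_k\nu_k\ge P\Psi(d_j,v_{bj}/C)-C/v_{bj}$.*

*(iii) If $\nu_i>0$, then $n_i\le CP$. Hence $T_c\le CP$.*

*Proof.* (i) Use a constant stopping time for the lower bound. For the upper bound, apply optional sampling to each submartingale $(X_{il}-d_l)^+$, and use $a_{il}(\infty)\le C/n_i$.

(ii) We have $v_{bj}\le w_{bj}+w_{jj}$, and $\Sigma_{kk}\le Cv_{bj}$ for $k\in\{b,j\}$. Take $\tau=\lceil1/v_{bj}\rceil$ in (i).

(iii) The increments of $X_{il}$ are independent, with standard deviations at most $C/n_i$. Thus $\mathbb E|X_{il}(\tau)|\le C\,\mathbb E\tau/n_i$. Substitute this in (1). ∎

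## Appendix B. Proofs of the Theorems

### B.1. Proof of Theorem 1

**Part (i).** Fix a sample path on which $\Gamma<\infty$ and the $\theta_i$ are distinct. All $d_j$ are bounded by some $\bar d$, uniformly in $t$ and $P$.

Suppose $n_k\le m$ and $n_i\ge Cm$. Lemma 1 gives $\Sigma_{kk}-\Sigma_{ki}\ge1/(Cm)$, so $w_{kj}\ge1/(Cm)$ for some $j\neq b$. Lemma 2(i) gives
$$\frac{\nu_k+1}P\ge\frac1{c_k}\Psi\Big(\bar d,\frac1{Cm^2}\Big)>0,\qquad0\le\frac{\nu_i+1}P\le\frac C{\sqrt{n_i}}.$$
There is therefore a finite $\bar n(m)$, independent of $P$, such that no arm with $n_i\ge\bar n(m)$ is sampled while $n_k\le m$. Hence $n_k^t>m$ once $t>M\bar n(m)$.

The almost sure claims now follow from Lemmas 1 and 2(i). Convergence in $L^2$ follows from $\mathbb E(\mu_i-\theta_i)^2=\mathbb E\Sigma_{ii}$ and bounded convergence.

If only some arms are eligible in each period, the same argument bounds the number of periods in which $k$ is eligible and $n_k\le m$. An arm that is eligible infinitely often is thus sampled infinitely often, as in CGY.

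**Part (ii).** By Lemma 2(ii), for each fixed $t$ some index is positive once $P$ is large. Thus $T_c\to\infty$, and part (i) gives consistency at $T_c$.

Consider the last time before $T_c$ at which arm $i$ is sampled. This time tends to infinity, so all counts at that time do too, $b$ is the best arm, and $d_j\to g_j$. Since $\nu_i>0$, Lemma 2(i) gives a $j$ with
$$d_j^2/(2a_{ij}(\infty))\le L+O(1).$$
If $i\in\{b,j\}$, then $a_{ij}(\infty)\sim\lambda_i/N_i$ and $g_j\ge g_i$. Otherwise $a_{ij}(\infty)=o(1/N_i)$ by (4). In both cases $N_i\le(2\lambda_i/g_i^2+o(1))L$.

At $T_c$, take $j=i$ if $i\ne b$, and take $j$ to be the runner-up if $i=b$. Then $d_j\to g_i$. With $\tau=\lceil L^2\rceil$ we have $a_{ij}(\tau)\sim\lambda_i/N_i$, because $N_i=O(L)$. Since $\nu_i\le0$,
$$\Psi(d_j,a_{ij}(\tau))\le c_i\tau/P.$$
Taking logarithms gives $N_i\ge(2\lambda_i/g_i^2-o(1))L$. The limit of $L\Sigma_{ii}$ follows from Lemma 1(i).

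Finally,
$$P\max_{j\ne b}\Psi(d_j,v_{bj})\le\mathbb E[\mathrm{OC}\mid\mathcal F_{T_c}]\le P\sum_{j\ne b}\Psi(d_j,v_{bj}).\tag{5}$$
As $v_{bj}\sim(g_b^2+g_j^2)/(2L)$, we have $\log\Psi(d_j,v_{bj})\sim-Lg_j^2/(g_b^2+g_j^2)$. Here $g_j\ge g_b$, with equality for the runner-up. Both sides of (5) are therefore $P^{1/2+o(1)}$.

**Part (iii).** The lower bound follows from part (ii). For the upper bound, put $\gamma=(1-\rho)/2\le1/2$. At $T_c$, fix $j\ne b$ and write $v=v_{bj}$ and $z=d_j/\sqrt v$.

If $z^2>2L$, then $P\Psi(d_j,v)\le C$. Suppose instead that $z^2\le2L$. We have
$$\gamma\big(\sqrt{\Sigma_{bb}}+\sqrt{\Sigma_{jj}}\big)^2\le v\le w_{bj}+w_{jj},$$
so some $k\in\{b,j\}$ has $a_{kj}(\infty)\ge\gamma v$. This also forces $n_k\le C/v$. With $\tau=\lceil Ln_k\rceil$, we get $a_{kj}(\tau)\ge\gamma v/(1+C/L)$.

Lemma 2(i), $\nu_k\le0$ and the lower bound on $\psi$ now give $e^{-z^2/(2\gamma)}\le CL^2v^{-3/2}/P$. Hence
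$$P\Psi(d_j,v)\le P\sqrt v\,e^{-z^2/2}\le CP^{1-\gamma}L\,v^{-1/4}.$$
On $\Omega_P$ we have $|\theta_b-\theta_j|\le C\sqrt{Lv}$, and so $v^{-1/4}\le CL^{1/4}\sum_{k<l}|\theta_k-\theta_l|^{-1/2}$. The sum has finite expectation. Off $\Omega_P$, the right side of (5) is at most $CP$. Taking expectations finishes the proof. ∎

### B.2. Properties of Chernoff's Problem

The likelihood ratio of $\delta$ to $-\delta$ at a finite stopping time is $e^{2\delta S_\tau}$. For a given $\tau$, guessing the sign of $S_\tau$ therefore minimizes $r(\delta)+r(-\delta)$. We call this the *sign rule*.

**Lemma 3.** *Fix $\kappa$. For $0<\alpha\le1$, every test satisfies*
$$\int_{-\alpha}^\alpha r(\delta)\,d\delta\ge K\kappa^{2/3}P^{1/3}-CL/\alpha.$$

*Proof.* We may assume that the left side is finite. We construct a test whose risk, integrated over $\mathbb R$, exceeds it by at most $CL/\alpha$.

*Step 1: delay the given test.* Put $u_*=2L/\alpha^2$, stop at $\tau_1=\max(\tau,u_*)$, and use the sign rule. This raises $\int_{-\alpha}^\alpha r$ by at most $2\alpha\kappa u_*$. Under $\mathbb P_\delta$, the process $e^{-\delta S_u+\delta^2u/2}$ is a positive martingale. Its maximal inequality bounds the probability of a wrong sign at any time after $u_*$ by $e^{-\delta^2u_*/2}$. Errors at $\tau_1$ thus contribute at most $2Pe^{-\alpha^2u_*/2}/u_*\le1$ to the integral over $|\delta|>\alpha$.

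*Step 2: construct an auxiliary test.* For $k\in\mathbb Z$, put $u_k=2^k$ and $z_k^2=2(L+\max(-k,0))$. Let $\zeta$ be the smallest $u_k$ with $|S_{u_k}|\ge z_k\sqrt{u_k}$. By the Borel–Cantelli lemma, only finitely many negative $k$ qualify. The integrated error cost of the sign rule at $\zeta$ is at most
$$\sum_k\int P|\delta|e^{-z_k^2/2-\delta^2u_k/2}\,d\delta=\sum_k\frac{2Pe^{-z_k^2/2}}{u_k}\le C.$$

Also $\zeta\le\sum_ku_k\mathbf 1\{|S_{u_k}|<z_k\sqrt{u_k}\}$. The expectation of the $k$th term integrates over $\delta\in\mathbb R$ to $2z_k\sqrt{u_k}$. These integrals sum to at most $CL/\alpha$ over $u_k\le8L/\alpha^2$.

For larger $u_k$ and $|\delta|>\alpha$, the expectation is at most $u_ke^{-\delta^2u_k/8}$. Its integral over $|\delta|>\alpha$ is at most $(8/\alpha)e^{-\alpha^2u_k/8}$. Summing gives $\int_{|\delta|>\alpha}\mathbb E_\delta\zeta\,d\delta\le CL/\alpha$.

*Step 3: combine the tests.* Stop at $\min(\tau_1,\zeta)$ and use the sign rule. Bound the duration by $\tau_1$ when $|\delta|\le\alpha$, and by $\zeta$ otherwise. Every error is an error at $\tau_1$ or at $\zeta$. Adding the bounds proves the lemma. ∎

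The construction, applied to $\tau=0$, shows that $K<\infty$. Also $K>0$: the relative entropy between the stopped laws at $\delta$ and $-\delta$ is $2\delta^2\mathbb E_\delta\tau$, so Pinsker's inequality bounds $r(\delta)+r(-\delta)$ away from zero on $[1,2]$.

We use one standard result (Chernoff 1961, Fudenberg et al. 2018). With a normal prior, it is optimal to stop on first entry to $\{H_\kappa=0\}$, and this set has the form $\{|x|\ge\beta(s)\}$ with $\beta$ nonincreasing.

For a pair $\{i,j\}$ in the trial, write $W_\kappa^t=W_\kappa(\mu_i^t-\mu_j^t,s_{ij}^t)$, and define $H_\kappa^t$ likewise. We write $W_{ij}^t$ when $\kappa=\kappa_{ij}$. The process $W^t_\kappa$ is a supermartingale under any sampling, because it is an infimum of posterior expectations of fixed risk functions. Stopping the test at time $P^{2/3}$ shows that $W_\kappa\le CP^{2/3}$.

**Lemma 4.** *Let $\sigma\le\sigma'$ be finite stopping times of the trial, and let the pair be chosen at $\sigma$. Then*
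$$\mathbb E\big[\kappa(s_{ij}^{\sigma'}-s_{ij}^\sigma)+W_\kappa^{\sigma'}\mid\mathcal F_\sigma\big]\le W_\kappa^\sigma+C\kappa\,\mathbb E\big[\#\{t\in(\sigma,\sigma']:H_\kappa^t=0\}\mid\mathcal F_\sigma\big].$$

*Proof.* In Chernoff's problem, let $x_u$ be the posterior mean at time $u$, and let $\tau^*$ be the optimal stopping time. Dynamic programming gives
$$W_\kappa(x,s)=\mathbb E\big[\kappa(\tau^*\wedge u)+W_\kappa\big(x_{\tau^*\wedge u},s+(\tau^*\wedge u)\big)\big].$$
We have $W_\kappa\le G$, with equality at $\tau^*$, and $G(x_u,s+u)$ is a supermartingale. Therefore
$$\kappa u+\mathbb EW_\kappa(x_u,s+u)\le W_\kappa(x,s)+\kappa u\,\mathbb P(\tau^*<u).$$
Given the history at $\tau^*<u$, the increment $x_u-x_{\tau^*}$ is symmetric. With probability at least $1/2$, we thus have $|x_u|\ge|x_{\tau^*}|\ge\beta(s+u)$. It follows that $\mathbb P(\tau^*<u)\le2\,\mathbb P(H_\kappa(x_u,s+u)=0)$.

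Given the arm sampled, one trial observation moves $(\mu_i-\mu_j,s_{ij})$ with the same law as this process over the time $u=s_{ij}^{t+1}-s_{ij}^t\le C$. Sum the one-step inequalities up to a bounded time, and apply Fatou's lemma. ∎

### B.3. Proof of Theorem 2

**Lower bound.** For $i<j$, put $\mathbf q=(\omega_i\mathbf e_i-\omega_j\mathbf e_j)/(\omega_i+\omega_j)$ and write $\boldsymbol\theta=\mathbf x+\delta\mathbf q$, where $x_i=x_j$. Then $\delta=\theta_i-\theta_j$. Let $d\mathbf x$ be Lebesgue measure in the $M-1$ free coordinates. The change of variables has absolute Jacobian one.

Let $\varphi$ be the prior density, and let $g(\mathbf x)=x_i-\max_{k\ne i,j}x_k$, with $g=\infty$ if $M=2$. Then $f_{ij}=\int_{g>0}\varphi(\mathbf x)\,d\mathbf x$.

Given $\mathbf x$, any trial policy defines a test, as follows.

- To observe $l\in\{i,j\}$, advance $S$ by the time $u=q_l^2/\lambda_l=c_l/\kappa_{ij}$. Report $x_l+q_l\,(\text{increment of }S)/u$, which has law $\mathcal N(\theta_l,\lambda_l)$.
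- Simulate the other arms with independent randomness, since their means do not involve $\delta$.
- Guess $\delta>0$ exactly when $\mathcal D=i$.

With $\kappa=\kappa_{ij}$, this test's sampling cost is $c_iN_i+c_jN_j$. Call its risk $r_{\mathbf x}$. When $|\delta|<g(\mathbf x)$, arms $i$ and $j$ are the best two, and the trial's expected total cost given $\boldsymbol\theta$ is at least $r_{\mathbf x}(\delta)$. These regions are disjoint for different pairs.

Take $\Lambda(\mathbf x)=C(1+\|\mathbf x\|)\ge1$ to bound $\|\nabla\log\varphi\|$ within distance one of $\mathbf x$. Then
$$\varphi(\mathbf x+\delta\mathbf q)\ge\varphi(\mathbf x)(1-\Lambda|\delta|)^+=\varphi(\mathbf x)\int_0^1\mathbf 1\{|\delta|<y/\Lambda\}\,dy.$$
Put $\alpha=\min(g(\mathbf x),y/\Lambda(\mathbf x))$. By Lemma 3, the region of $\{i,j\}$ contributes at least
$$\int_{g>0}\int_0^1\varphi(\mathbf x)\Big[K\kappa_{ij}^{2/3}P^{1/3}-C\min(P^{1/3},L/\alpha)\Big]dy\,d\mathbf x.$$
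Under $\varphi(\mathbf x)\,dy\,d\mathbf x$, the set $\{0<\alpha<\epsilon\}$ has measure at most $C\epsilon$. The subtracted term therefore integrates to at most $C\int_0^{P^{1/3}}\min(1,L/u)\,du\le CL^2$. Summing over pairs proves the lower bound.

**Upper bound.** We prove two lemmas in the generality needed for Theorem 3.

**Lemma 5.** *Let a pair $\{I,J\}$ be chosen at a finite stopping time $\sigma$, and let $p$ be the probability that it omits the best arm. For $P^{2/3}\le U\le P$,*
$$\mathbb EW_{IJ}^\sigma\le AP^{1/3}+C(L^2+P/U+pU).$$

*Proof.* For each pair, take a test whose integrated risk is within one of the infimum. Truncate it at time $U$ and use the sign rule. This adds at most $\int P|\delta|\Phi(-|\delta|\sqrt U)\,d\delta=P/(2U)$. The resulting risk $r_{ij}$ satisfies
$$\int r_{ij}\le K\kappa_{ij}^{2/3}P^{1/3}+2P/U\le CP^{1/3}.$$
Subtracting Lemma 3 gives $\int_{|\delta|>\alpha}r_{ij}\le\min(CP^{1/3},\,2P/U+CL/\alpha)$. Integrating over $\alpha\in(0,1)$ gives
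$$\int\min(|\delta|,1)\,r_{ij}(\delta)\,d\delta\le C(L^2+P/U).\tag{6}$$

The error probability $e(\delta)$ is nonincreasing in $|\delta|$ on each half-line. For example, when $\delta'>\delta>0$, the likelihood ratio of $\delta'$ to $\delta$ is at most one on $\{S_\tau\le0\}$. It follows that $P\delta^2e(\delta)/2\le\int r_{ij}$. Hence $P|\delta|e(\delta)\le\min(P|\delta|,CP^{1/3}/|\delta|)\le CP^{2/3}$, and $\sup r_{ij}\le CU$.

By definition, $W_{IJ}^\sigma\le\mathbb E[r_{IJ}(\theta_I-\theta_J)\mid\mathcal F_\sigma]$. Thus
$$\mathbb EW_{IJ}^\sigma\le CpU+\sum_{i<j}\mathbb E\big[r_{ij}(\theta_i-\theta_j);\ i\text{ or }j\text{ is best}\big].$$
The density of $\theta_i-\theta_j$ restricted to the indicated event is at most
$$\int_{g\ge-|\delta|}\varphi(\mathbf x+\delta\mathbf q)\,d\mathbf x\le f_{ij}+C\min(|\delta|,1).$$
Now apply (6). ∎

**Lemma 6.** *Start pPDE at a stopping time $T_0\le CP$. Let $\sigma$ be the end of screening, with survivors $I,J$.*

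*(i) $\sigma\le P^3$ and $\mathbb E(\sigma-T_0)\le CL^2$.*

*(ii) The best arm is dropped with probability at most $C\sqrt{L\,\mathbb E(1+\sigma)}/P$.*

*(iii) The expected sampling cost after $T_0$, plus $\mathbb E[\mathrm{OC}]$, is at most*
$$\mathbb EW_{IJ}^\sigma+C\,\mathbb E|\xi_I^{T_0}-\xi_J^{T_0}|+CL^2.$$

*Proof.* (i) Suppose screening takes another observation after its first $m\geq1$. Each active arm then has $n_i\ge m/M$, so $v_{bk}\le C/m$. Failure of the dropping condition forces $m\le CP^2$ and $\mu_b-\mu_k\le C\sqrt{L/m}$. On $\Omega_P$, three true means then lie within $C\sqrt{L/m}$ of one another. This has prior probability at most $CL/m$. Sum $CL/m+P^{-4}$ over $m\le CP^2$.

(ii) When $k$ is dropped, its posterior probability of being best is at most $\Phi(-z)$, where $z=(\mu_b-\mu_k)\sqrt{s_{bk}}$. If $z^2\ge2L$, this is at most $1/P$. Otherwise it is at most $C\sqrt L\,\psi(z)\le C\sqrt{Ls_{bk}}/P$. Use $s_{bk}\le C(1+\sigma)$ and Jensen's inequality.

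(iii) Dropping $k$ lowers the best active true mean by at most $(\theta_k-\theta_b)^+$. This costs at most $c_k$ in conditional expectation. Screening observations cost $O(L^2)$ by (i).

During the comparison stage, $|\xi_I-\xi_J|$ never exceeds its value at $\sigma$ by more than $C$. By Lemma 1(iii), that stage's sampling cost is at most
$$\kappa_{IJ}(s_{IJ}^T-s_{IJ}^\sigma)+C(1+|\xi_I^\sigma-\xi_J^\sigma|).$$
The stage visits $\{H=0\}$ only when it ends. Lemma 4 at truncated times shows that $T<\infty$ almost surely, since otherwise $s_{IJ}\to\infty$. At $T$, the posterior loss from choosing between $I$ and $J$ is $G=W_{IJ}^T$, and selecting the overall leader does no worse. Lemma 4 and part (i) give the claim. ∎

Take $T_0=0$. Lemma 6 gives $p\le CL^{3/2}/P$. Lemma 5 with $U=P$ and Lemma 6(iii) complete the proof of Theorem 2. ∎

### B.4. Proof of Theorem 3

Here $c_i=c$, $\lambda_i=\lambda$ and $\kappa=4c\lambda$. For $d\ge0$ and a bounded nondecreasing variance sequence $a$ with $a(0)=0$, define
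$$h_\beta(d,a)=\sup_{\tau\ge0}\mathbb E\big[\beta P(B_{a(\tau)}-d)^+-c\tau\big],$$
where $\tau$ ranges over stopping times of the walk $(B_{a(m)})_m$. Directly from the definitions, $c\nu_k^+\ge h_1(d_j,a_{kj})$, and $h_{\beta'}\ge(\beta'/\beta)h_\beta$ for $\beta'\ge\beta$.

**Lemma 7.** *If $\beta\ge1$ and $a'\ge\beta^2a$ pointwise, then $h_1(d,a')\ge h_\beta(d,a)$.*

*Proof.* Let $B'$ be a Brownian motion and put $B_u=B'_{\beta^2u}/\beta$. For a stopping time $\tau$ of $(B_{a(m)})$, the times $\beta^2a(\tau)\le a'(\tau)$ are bounded stopping times of $B'$. Optional sampling gives
$$\mathbb E(B'_{a'(\tau)}-d)^+\ge\mathbb E(\beta B_{a(\tau)}-d)^+\ge\beta\,\mathbb E(B_{a(\tau)}-d)^+.$$
The event $\{\tau\le m\}$ is determined by $B'$ up to time $a'(m)$, and later increments are independent of that history. So $\tau$ is a randomized stopping time for $(B'_{a'(m)})$, and its value cannot exceed $h_1(d,a')$. ∎

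**Lemma 8.** *There is a constant $C_0$ with the following property. If cPDE samples arm $i$ before $T_c$ and $n_i\ge C_0$, then there is a "partner" $j\ne i$ with*
$$b\in\{i,j\},\qquad n_j\ge n_i/C,\qquad|\mu_i-\mu_j|\le C\min\big(\sqrt{L/n_i},\ P/n_i^2\big).$$

*Proof.* Bound the maximum in (1) by a sum, and charge $c\tau/M$ to each term. This gives an $l\ne b$ with $0<c\nu_i\le h_M(d_l,a_{il})$.

Let $m=\min(n_b,n_l)$, and take $k\in\{b,l\}$ from Lemma 2(ii). Then $w_{kl}\ge1/(Cm)$ and $\Sigma_{kk}\le C/m$. By (4), for all $\tau\ge1$,
$$\frac{a_{il}(\tau)}{a_{kl}(\tau)}\le C(mw_{il})^2\max(1,n_i/m)\le\begin{cases}Cm/n_i,&i\in\{b,l\},\\ C/n_i,&i\notin\{b,l\}.\end{cases}$$
If this bound were at most $1/(4M^2)$, Lemma 7 would give $\nu_k\ge2\nu_i$, contradicting the choice of $i$. For large $C_0$, we thus have $i\in\{b,l\}$ and $m\ge n_i/C$. Let $j$ be the other member of $\{b,l\}$.

Positivity of $h_M$ requires $MP\Psi(d_l,C/n_i)>c$, which gives $d_l\le C\sqrt{L/n_i}$. For $d_l>0$, we also have $(x-d_l)^+\le x^2/(4d_l)$ and $\mathbb EX_{il}(\tau)^2\le C\,\mathbb E\tau/n_i^2$. Positivity therefore requires $d_l\le CP/n_i^2$. ∎

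Say that an observation taken before $T_c$ has *level* $n$ if the sampled arm has $n_i=n$ just beforehand.

**Lemma 9.** *For $n$ above a fixed constant:*

*(i) Some observation has level at least $n$ with probability at most $C\sqrt{L/n}$.*

*(ii) The expected number of observations of level at most $n$ is at most $C\sqrt{Ln}$.*

*(iii) The expected number of observations of level at least $n$ is at most $C\sqrt L\,P/n$.*

*Proof.* Levels never exceed $CP$. On $\Omega_P$, an observation of level at least $n$ forces two true means to be within $C\sqrt{L/n}$, by Lemma 8. This gives (i), and summation gives (ii).

For (iii), fix $i,j$ and count the observations of $i$ with partner $j$ and level in $[n,2n)$. Put $\epsilon=CP/n^2$ and $F(x)=\sqrt{x^2+\epsilon^2}$. The process $F(\mu_i-\mu_j)$ is a submartingale.

At a counted step, $|\mu_i-\mu_j|\le\epsilon$. The next increment of $\mu_i-\mu_j$ is centered normal with standard deviation $\asymp1/n$, which is at most $C\epsilon$. Since $F''\asymp1/\epsilon$ on any fixed multiple of $[-\epsilon,\epsilon]$, the step raises $F$ by at least $1/(C\epsilon n^2)$ in conditional expectation.

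As $F$ is 1-Lipschitz, its total expected increase from the first counted step onward is at most $\sqrt{v_{ij}}\le C/\sqrt n$. Given that a first counted step occurs, the expected count is thus at most $CP/\sqrt n$. Multiply by (i), and sum over pairs and dyadic blocks. ∎

Fix $0<\epsilon<1/10$ and put
$$n_-=P^{2/3}/L^2,\qquad n_+=P^{2/3}L,\qquad y=P^{-1/6}.$$
Let $\sigma$ be the end of screening in cPDE+. Let $\sigma_0$ be the first time at which cPDE chooses an observation of level at least $n_-$, with $\sigma_0=\infty$ if there is none. Put $\mathcal E=\{\sigma_0<\infty\}$. On $\mathcal E$, let $\{i,j\}$ consist of the sampled arm and its partner. Call the other arms *outsiders*. By Lemma 9,
$$\mathbb P(\mathcal E)\le CL^{3/2}P^{-1/3},\qquad n_-\mathbb P(\mathcal E)=o(P^{1/3}).\tag{7}$$

**Step 1: outsiders rarely return.** Let $\mathcal B\subset\mathcal E$ be the event that, for some $l\in\{i,j\}$ and some outsider $k$, either $\theta_l-\theta_k\le y$ or $\mu_l^t-\mu_k^t\le y$ at some $t\in[\sigma_0,\sigma]$. We claim that, for some fixed $\eta>0$,
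$$\mathbb P(\mathcal B)\le P^{-1/3-\eta}.\tag{8}$$

Let $b\in\{i,j\}$ be the leader at $\sigma_0$. On $\Omega_P$, both $|\theta_i-\theta_j|$ and $|\mu_i^t-\mu_j^t|$ are at most $C\sqrt{L/n_-}<y$ throughout $[\sigma_0,\sigma]$. On $\mathcal B\cap\Omega_P$, some outsider $k$ therefore has $\mu_b^t-\mu_k^t\le2y$ at some such time, or has $\theta_b-\theta_k\le2y$. There are two cases, according to $v=v_{bk}^{\sigma_0}$.

If $v\le y^2$, then $|\theta_b-\theta_k|\le C\sqrt L\,y$ by Lemma 1. Together with $|\theta_i-\theta_j|\le C\sqrt{L/n_-}$, this has prior probability at most $CL^2P^{-1/2}$.

If $v>y^2$, use that every index at $\sigma_0$ is at most that of the sampled arm. Lemma 2 gives
$$P\Psi(d_k,v/C)-C/v\le CP/\sqrt{n_-}.$$
Thus $z=d_k/\sqrt v$ satisfies $\psi(Cz)\le CLP^{-1/6}$. It follows that $z^2\ge L/C$ and $d_k\ge4y$. Given $\mathcal F_{\sigma_0}$, the martingale $\mu_b^t-\mu_k^t$ is closed by $\theta_b-\theta_k\sim\mathcal N(d_k,v)$. By Doob's exponential inequality, it or its closing value falls to $d_k/2$ with probability at most $e^{-z^2/8}\le P^{-1/C}$. Combining the two cases with (7) proves (8).

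**Step 2: the pair stays balanced.** On $\mathcal E$, let $\sigma_1$ be the earlier of $T_c$ and the first $t\ge\sigma_0$ with $\mu_l^t-\mu_k^t\le y$ for some $l\in\{i,j\}$ and outsider $k$. Consider $\sigma_0\le t<\sigma_1$.

If an outsider is sampled at a level of at least $C_0$, its partner is the leader. Lemma 8 then bounds the level by $CL/y^2<n_-$.

Now suppose that a member of the pair is sampled, and call it $i$. Put $d=|\mu_i-\mu_j|$. For $l\in\{i,j\}$, let $a_l$ be the variance sequence of the change in $\mu_i-\mu_j$ under sampling from $l$. Both counts are at least $n_-/C$, so Lemma 1 gives, uniformly in $\tau$,
$$a_l(\tau)=(1+o(1))\frac{\lambda\tau}{n_l(n_l+\tau)}.$$
The outsiders contribute at most $MP\Psi(y,C/n_-)\le1/P$ to the expectation in (1). Absorbing this into the cost of the first observation gives, for large $P$,
$$0<c\nu_i\le h_{1+\epsilon}(d,a_i).\tag{9}$$
If $n_i\ge(1+5\epsilon)n_j$, then $a_j\ge(1+2\epsilon)^2a_i$. Lemma 7 and (9) would give $\nu_j>\nu_i$, which is impossible. At $\sigma_0$, all $n_k$ are at most $n_-+1$. Hence, through time $\sigma_1$,
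$$\max(n_i,n_j)\le1+\max\{n_-,\ (1+5\epsilon)\min(n_i,n_j)\}.\tag{10}$$

**Step 3: the two-arm problem would also continue.** Suppose in addition that the sampled arm has $n_i\ge n_-$. Write $w=|\Sigma_{ii}-\Sigma_{ij}|$ and $v=v_{ij}$. By (10),
$$\frac wv=(1+o(1))\frac{n_j}{n_i+n_j}\le\frac{1+3\epsilon}2.$$
Since $w^2\le v\Sigma_{ii}$, taking $\tau$ observations from $i$ raises $s_{ij}$ by
$$\frac1{v-a_i(\tau)}-\frac1v\le\frac{w^2\tau}{\lambda v^2}\le\frac{(1+3\epsilon)^2c\tau}\kappa.$$
Put $\kappa'=\kappa/(1+3\epsilon)^3$. A stopping rule with positive value in (9) then has positive value in (2) at the cost $\kappa'$. So $H_{\kappa'}^t>0$.

Thus $H_{\kappa'}^t$ can vanish in $[\sigma_0,\sigma_1)$ only at steps of level below $n_-$. There are at most $Mn_-$ such steps. Apply Lemma 4 with $\kappa'$, and use (7), $s_{ij}^{\sigma_0}\le Cn_-$ and $(\kappa'/\kappa)W_\kappa\le W_{\kappa'}\le W_\kappa$. This gives
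$$\mathbb E\big[\kappa s_{ij}^{\sigma_1}+W_{ij}^{\sigma_1};\mathcal E\big]\le(1+3\epsilon)^3\,\mathbb E\big[W_{ij}^{\sigma_0};\mathcal E\big]+o(P^{1/3}).\tag{11}$$

**Step 4: total cost.** By Lemma 6,
$$\mathrm{TC}^{\mathrm{cPDE+}}\le\mathbb E\big[cT_c+C|N_I^{T_c}-N_J^{T_c}|+W_{IJ}^\sigma\big]+CL^2.$$
We split the expectation over three events.

- On $\mathcal E^c$, all levels are below $n_-$. The first two terms contribute $o(P^{1/3})$ by Lemma 9(ii).
- On $\mathcal B$, all three terms together contribute at most $Cn_+\mathbb P(\mathcal B)+C\sqrt L\,P/n_+=o(P^{1/3})$. This uses (8), Lemma 9(iii) and $W\le CP^{2/3}$.
- On $\mathcal E\setminus\mathcal B$, we have $\sigma_1=T_c$. Screening drops only last-ranked arms, so $\{I,J\}=\{i,j\}$. By Step 2 and Lemma 1, the first two terms total at most $(1+C\epsilon)\kappa s_{ij}^{\sigma_1}+Cn_-$.

The supermartingale property gives $\mathbb E[W_{ij}^\sigma;\mathcal E]\le\mathbb E[W_{ij}^{\sigma_1};\mathcal E]$. With (7) and (11), we obtain
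$$\mathrm{TC}^{\mathrm{cPDE+}}\le(1+C\epsilon)\Big\{\mathbb E[W_{ij}^{\sigma_0};\mathcal E]+\mathbb E[W_{IJ}^\sigma;\mathcal E^c]\Big\}+o(P^{1/3}).$$
The braces contain the expected value of $W$ for one pair chosen at the stopping time $\sigma_0\wedge\sigma$. By (8) and Lemma 6, this pair omits the best arm with probability $p\le P^{-1/3-\eta}+C\sqrt{L/P}$. Lemma 5 with $U=n_+$ bounds the braces by $(A+o(1))P^{1/3}$.

Let $\epsilon\downarrow0$ and apply Theorem 2. This proves the limit of the cost ratio, and with it $\mathbb ET_c\le CP^{1/3}$.

**Step 5: lower bound on the sample size.** Put $m=P^{2/3}$ and $\ell(n)=(1+|\log(m/n)|)^{1/4}$. Apply the Gaussian maximal inequality on dyadic blocks. With probability at least $1/2$, we have $|Z_k|\le C\sqrt{n_k}\,\ell(n_k)$ for all arms and all counts. Independently, with probability at least $P^{-1/3}/C$, we have $\|\boldsymbol\theta\|\le1$ and the best two means differ by at most $P^{-1/3}$.

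Suppose both events occur. The function $\ell(n)/\sqrt n$ decreases and $\sqrt n\,\ell(n)$ increases. So (3) gives $|\mu_k-\theta_k|\le C\ell(n_k)/\sqrt{n_k}$.

At $T_c$, let $j\ne b$ be one of the two truly best arms, and put $n=\min(n_b,n_j)$. If $n\le m$, then $d_j\le C\ell(n)/\sqrt n$. All indices are nonpositive, so Lemma 2(ii) gives
$$\psi(C\ell(n))\le C(n/m)^{3/2}.$$
The left side is at least $\exp\{-C\sqrt{1+\log(m/n)}\}$, which forces $n\ge m/C$. Hence $T_c\ge P^{2/3}/C$ with probability at least $P^{-1/3}/C$. ∎
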